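# A Tight Trade-off Between Coefficient Size and LP Gap for Node Models of the Maximum Weight Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Maximum Weight Connected Subgraph Problem* (MWCS) can be modeled with arc variables or with node variables alone. We determine how much is lost by the second choice when coefficients are restricted. Consider the relaxation formed by *all* valid node inequalities in which the nonzero coefficients of the selection variables differ in magnitude by a factor of at most $\Delta$. On graphs with at most $n$ nodes and maximum degree at most $d$, its worst-case integrality gap is $1+\Theta(\min\{n,nd/\Delta\})$, for $n\ge400$, $6\le d\le n$ and $1\le\Delta\le 2^{n/200}$. The lower bound is attained on undirected instances for which the LP bound of the standard arc model equals the optimum. In particular, a model made of valid node inequalities needs coefficient ratios of order $n^2$ to stay within a constant factor of the arc model on all graphs. We also show that the MWCS is NP-hard to approximate within $cn$ for some constant $c>0$.

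## 1 Introduction

In the *Maximum Weight Connected Subgraph Problem* (MWCS), the nodes of a (di)graph carry weights of either sign, and a connected node set of largest total weight is sought. The problem appears in systems biology, conservation planning and computer vision (see [1]).

Since arcs carry no weight, it is attractive to model the problem without arc variables. Álvarez-Miranda, Ljubić and Mutzel [1] proposed such a model, $(CUT)$, based on node separators. An equivalent model underlies the solver of El-Kebir and Klau [7]. It is shown in [1] that an earlier node model can have a gap linear in the number of nodes. Proposition 3 of [1] further states that $(CUT)$ has the same LP bound as the arc model $(PCStT)$, which comes from the Prize-Collecting Steiner Tree Problem. This equality does not hold in general: Rehfeldt, Franz and Koch [13] found the arc-based approach to be strictly stronger, and Section 3.2 contains a six-node example.

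One may hope to recover the strength of the arc model by adding further node inequalities. Wang, Buchanan and Butenko [14] studied the indegree inequalities, and Moura, Yaman and Leus [12] introduced generalized connectivity inequalities, which contain them. Both families have integer coefficients bounded by the maximum degree. Small coefficients also matter in practice, since cut generators commonly discard inequalities with a large ratio between their largest and smallest nonzero coefficient [5]. We ask how strong a node model can be under such a restriction, no matter how many inequalities it has or how hard they are to separate.

The closest earlier results on this type of question concern the knapsack polytope. Van Vyve observed that the valid inequalities with integer coefficients up to $\lceil n/\varepsilon\rceil$ approximate it with relative error $\varepsilon$. Bienstock and McClosky [2] showed that coefficients up to $n^{1-\gamma}$ can leave a gap close to two. Both results are discussed by Faenza and Sanità [8], who bound the number of inequalities needed in the original space. Kaibel and Weltge [11] bound this number for integer programs describing connectivity, and Dey, Molinaro and Wang [6] study inequalities of small support. For Steiner trees, Goemans [10] obtained rich families of facets by the opposite projection, which eliminates node variables and keeps edge variables. We know of no earlier gap bound for the MWCS that applies to all node inequalities with bounded coefficients.

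**Our Contribution:** We call the ratio between the largest and the smallest nonzero absolute coefficient of the selection variables the *spread* of an inequality. Let $\Gamma(n,d,\Delta)$ be the largest gap left by all valid inequalities of spread at most $\Delta$, over undirected instances with at most $n$ nodes and maximum degree at most $d$. We prove that

$$\Gamma(n,d,\Delta)=1+\Theta\big(\min\{n,\ nd/\Delta\}\big)\qquad\text{for } n\ge 400,\quad 6\le d\le n,\quad 1\le\Delta\le 2^{n/200},$$

with absolute constants. On our lower-bound instances, the LP bound of $(PCStT)$ equals the optimum, so the whole gap is caused by giving up the arc variables.

For graphs of unrestricted degree, this gives three regimes. Up to spread $n$, the worst-case gap remains linear, as it is for the trivial relaxation $0\le y\le1$. Spread of order $n^2$ is necessary and sufficient for a constant gap. Matching the arc model exactly requires exponential spread. As a complement, we raise the inapproximability of the MWCS from every constant [1, 7, 9] to $\Omega(n)$, which is the correct order.

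Section 2 defines the problem and proves the complexity result. Section 3 presents the models and the upper bound on $\Gamma$. The matching lower bound, our main result, is proved in Section 4.

## 2 The Maximum Weight Connected Subgraph Problem

**Definition 1** *Let $G=(V,A)$ be a digraph with $n$ nodes and weights $p\in\mathbb Q^V$. A* solution *is a set $U\subseteq V$ with a distinguished* root *from which all of $U$ can be reached in $G[U]$. The MWCS asks for the largest weight $OPT$ of a solution.*

Undirected graphs are identified with their bidirected versions. We assume that some weight is positive, so that $OPT\ge\max_v p_v>0$.

A heaviest node is an $n$-approximation. The next result shows that this is optimal up to a constant factor. As in the reduction of Feigenbaum, Papadimitriou and Shenker [9], the gap comes from prizes and costs that nearly cancel.

**Proposition 1** *There is a constant $c>0$ such that it is NP-hard to approximate the MWCS on undirected graphs within a factor $cn$.*

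*Proof.* We use the following known fact (see [4]). There is $\tau>0$ such that, given a cubic graph $F$ on $m$ nodes and an integer $W\geq0$, it is NP-hard to distinguish $\alpha(F)\le W$ from $\alpha(F)\ge W+\tau m$. Here $\alpha$ is the independence number.

Create a *vertex node* of weight $-2$ for every node of $F$ and an *edge node* of weight $2$ for every edge of $F$. Join each incident pair through a new *connector* of weight $-1$. Add a node $r$ of weight $-W$ adjacent to all vertex nodes. Then $n=1+11m/2$, and we claim that $OPT=\max\{2,\alpha(F)-W\}$.

A single edge node has weight $2$. A maximum independent set, together with $r$, its connectors and its incident edge nodes, has weight $\alpha(F)-W$.

Conversely, consider a solution containing $r$, and let $S$ be its set of vertex nodes. In a spanning tree rooted at $r$, every edge node has a connector as parent and a member of $S$ as grandparent. If $S$ spans $e(S)$ edges of $F$, the weight is therefore at most
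$$-W-2|S|+\big(3|S|-e(S)\big)\le\alpha(F)-W.$$
A solution of positive weight that avoids $r$ contains an edge node, at which we root a spanning tree. Every other edge node, together with its parent, has weight $1$. Each vertex node has at most two such grandchildren and has weight $-2$. Hence the total is at most $2$.

It is thus NP-hard to distinguish $OPT=2$ from $OPT\ge\tau m=\Omega(n)$. □

Unless P = NP, every relaxation solvable in polynomial time therefore has a linear gap on some instances. To isolate the effect of the choice of variables, we will construct instances on which the arc model has no gap.

## 3 MIP Formulations for the MWCS

**Notation and Preliminaries:** As in [1], a solution is encoded by *selection variables* $\mathbf y\in\{0,1\}^V$, which indicate $U$, and *root variables* $\mathbf x\in\{0,1\}^V$. The convex hull of these vectors is the connected subgraph polytope $\mathscr P$. An inequality is *valid* if it holds on $\mathscr P$. We write $a(S)=\sum_{v\in S}a_v$ and $t^+=\max\{t,0\}$, and we also write $a(v)$ for $a_v$. The arcs entering and leaving $S$ form $\delta^-(S)$ and $\delta^+(S)$. The LP value of a model is $v_{LP}(\cdot)$, and its *gap* is $v_{LP}(\cdot)/OPT$.

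### 3.1 The Arc Model

Add an artificial node $0$ with arcs $(0,v)$ for $v\in V$, and introduce a variable $z_a\ge0$ for every arc. The LP relaxation of $(PCStT)$ maximizes $\mathbf{py}$ over $\mathbf y\in[0,1]^V$ subject to

$$z(\delta^-(v))=y_v,\qquad \forall v\in V, \tag{1}$$
$$z(\delta^-(S))\ge y_t,\qquad \forall S\subseteq V,\ t\in S, \tag{2}$$
$$z(\delta^+(0))=1. \tag{3}$$

The objective used in [1] equals $\mathbf{py}$ by (1). The root variables correspond to $x_v=z_{0v}$.

### 3.2 The Node-Separator Model

The model $(CUT)$ consists of the variable bounds, $x(V)=1$, $\mathbf x\le\mathbf y$, and
$$y(C)+x(W_{C,v})\ge y_v. \tag{4}$$
Here $C\subseteq V\setminus\{v\}$ separates some node from $v$, and $W_{C,v}$ is the set of nodes that can reach $v$ in $G-C$.

Consider a cycle on six nodes with alternating weights $1$ and $-1$. Put the root at a positive node, and set $y_v=1$ on positive and $y_v=1/2$ on negative nodes. This point satisfies $(CUT)$ and has value $3/2$. In the arc model, adding (2) for the closed neighborhoods of the three positive nodes and using (1) and (3) gives $\mathbf{py}\le1$. In this example one more inequality with coefficients $\pm1$ repairs the node model. We now allow all repairs of this kind at once.

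### 3.3 Node Models of Bounded Spread

**Definition 2** *The* support *of an inequality $\boldsymbol\alpha\mathbf x+\boldsymbol\gamma\mathbf y\ge\gamma_0$ is $\{v\mid\gamma_v\ne0\}$. Its* spread *is the largest ratio $|\gamma_u|/|\gamma_v|$ with $u,v$ in the support, or $1$ if the support is empty. For an integer $\Delta\ge1$, the model $(NODE_\Delta)$ consists of all valid inequalities of spread at most $\Delta$.*

No restriction is placed on $\boldsymbol\alpha$ or $\gamma_0$. Every valid inequality with integer coefficients of absolute value at most $\Delta$ belongs to $(NODE_\Delta)$. Thus $(NODE_1)$ contains $(CUT)$. On undirected graphs of maximum degree $d$, the model $(NODE_d)$ also contains the indegree and generalized connectivity inequalities of [12, 14].

The following bound uses the rounding argument known for knapsack polytopes [2, 8]. Large negative weights must additionally be truncated, which is where the degree enters.

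**Theorem 1** *For every instance with $n$ nodes and out-degrees at most $d$, where $d\geq1$,*
$$v_{LP}(NODE_\Delta)\le\min\{n,\ 1+nd/\Delta\}\cdot OPT.$$
*Inequalities in $\mathbf y$ with integer coefficients in $[-\Delta,\Delta]$ suffice for this bound.*

*Proof.* The bounds $0\le y_v\le1$ give the factor $n$. For the other term, let $\omega=d\cdot OPT/\Delta$ and
$$p'_v=\max\{\lceil p_v/\omega\rceil,\,-\Delta\}.$$
Since $p_v\le OPT$, we have $|p'_v|\le\Delta$. Moreover $\mathbf p\le\omega\mathbf p'$.

Let $U$ be a solution containing $j$ nodes with $p'_v=-\Delta$. Deleting these nodes from a spanning arborescence of $U$ leaves at most $1+jd$ arborescences. Each is a solution and so has weight at most $OPT$. Each remaining node satisfies $\omega p'_v\le p_v+\omega$. Hence
$$\omega p'(U)\le(1+jd)\,OPT+n\omega-j\Delta\omega=OPT+n\omega.$$
So $\mathbf p'\mathbf y\le OPT/\omega+n$ is valid. Together with $\mathbf y\ge0$, it implies $\mathbf{py}\le OPT+n\omega$. □

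## 4 Polyhedral Study

In this section we show that Theorem 1 is tight even on instances that the arc model solves exactly.

**Theorem 2** *There is a constant $c>0$ with the following property. For all integers $n\ge400$, $6\le d\le n$ and $1\le\Delta\le2^{n/200}$, there are a connected undirected graph with at most $n$ nodes and maximum degree at most $d$, integer weights $\mathbf p$, and a point $(\bar{\mathbf x},\bar{\mathbf y})$ such that:*

1. $v_{LP}(PCStT)=OPT$.
2. $\mathbf p\bar{\mathbf y}\ge\big(1+c\min\{n,nd/\Delta\}\big)\,OPT$.
3. *Every valid inequality violated by $(\bar{\mathbf x},\bar{\mathbf y})$ has spread greater than $\Delta$ and more than $n/400$ nodes in its support.*

The idea is to make the coefficients of every violated inequality approximately solve a prescribed linear system. Section 4.1 gives a system whose nonnegative approximate solutions must contain both small and large entries. Section 4.2 encodes it in a graph, and Section 4.3 shows that the arc model is exact on this instance. Sections 4.4 and 4.5 construct and analyze the fractional point.

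The construction has three parameters: powers of two $N$ and $k$ with $4\le k\le N$, and an integer $L$ with $0\le L\le N$.

### 4.1 A Robust System of Equations

There is a constant $\kappa>0$ such that, for every even $N\ge4$, some cubic graph on $N$ nodes has at least $\kappa|S|$ edges leaving every node set $S$ with $|S|\le N/2$. For large $N$ this follows from [3], and for the remaining $N$ any connected cubic graph will do. We may assume $\kappa\le1/2$.

The index set $I$ is the disjoint union of *layers* $Z_0,\dots,Z_L$, with $|Z_\ell|=\max\{N/2^\ell,2\}$, and a set $Y$ with $|Y|=N$. We impose three types of equations on $\boldsymbol\xi\in\mathbb R^I$.

* **Ties.** Fix a cubic graph $F$ on $Z_0$ with the above expansion property. For every edge $ij$ of $F$, require $\xi_j=\xi_i$.
* **Sums.** Let $1\le\ell\le L$. If $|Z_{\ell-1}|\ge4$, split $Z_{\ell-1}$ into pairs and assign them bijectively to the elements of $Z_\ell$. Otherwise assign the pair $Z_{\ell-1}$ to both elements of $Z_\ell$. For $j\in Z_\ell$ with pair $J$, require $\xi_j=\xi(J)$.
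* **Copies.** Split $Y$ into $|Z_L|$ chains of equal length, and place a different element of $Z_L$ in front of each chain. For $j\in Y$ with predecessor $i$, require $\xi_j=\xi_i$.

Every equation has the form $\xi_j=\xi(J)$ with $j\notin J$ and $|J|\in\{1,2\}$. We denote it by $e=(j,J)$. Every index occurs in at most four equations. The system is solved by the vector $\boldsymbol\xi^*$ with value $2^\ell$ on $Z_\ell$ and $2^L$ on $Y$. For arbitrary $\boldsymbol\xi$, let
$$\operatorname{err}(\boldsymbol\xi)=\sum_{e=(j,J)}|\xi_j-\xi(J)|.$$

**Lemma 1.** *Let $\boldsymbol\xi\ge0$.*

1. $\xi(Y)\ge2^L\big(\xi(Z_0)-\operatorname{err}(\boldsymbol\xi)\big)$.
2. *If $\operatorname{err}(\boldsymbol\xi)<\kappa\,\xi(Z_0)$, then $\xi_i>0$ for more than $N/2$ indices $i\in Z_0$.*

*Proof.* 1. Let $\sigma_\ell$ be the mean of $\boldsymbol\xi$ on $Z_\ell$. Let $E_\ell$ be the total error of the sum equations with $j\in Z_\ell$, and let $E_Y$ be that of the copy equations. The assigned pairs cover $Z_{\ell-1}$ uniformly, so $\xi(Z_\ell)\ge2|Z_\ell|\sigma_{\ell-1}-E_\ell$. Dividing by $2^\ell|Z_\ell|\ge N$ gives
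$$\frac{\sigma_\ell}{2^\ell}\ge\frac{\sigma_{\ell-1}}{2^{\ell-1}}-\frac{E_\ell}{N}.$$
Each entry of a chain is at least the entry in front of the chain minus the total error along that chain. Hence $\xi(Y)\ge(N/|Z_L|)(\xi(Z_L)-E_Y)$, and therefore
$$\frac{\xi(Y)}{2^LN}\ge\frac{\sigma_L}{2^L}-\frac{E_Y}{N}.$$
Adding these inequalities and using $\sigma_0=\xi(Z_0)/N$ proves the claim.

2. Suppose that at most $N/2$ entries on $Z_0$ are positive. For $t\ge0$, the set $S_t=\{i\in Z_0\mid\xi_i>t\}$ then has at least $\kappa|S_t|$ leaving edges. Thus
$$\operatorname{err}(\boldsymbol\xi)\ge\sum_{ij\in E(F)}|\xi_i-\xi_j|\ge\int_0^\infty\kappa|S_t|\,dt=\kappa\,\xi(Z_0).\qquad\square$$

### 4.2 The Instance

**Items and Rules:** Let $H=2^{L+1}$. Every $i\in I$ is a *main item*, with *level* $\lambda_i=\xi_i^*$. For every equation $e=(j,J)$ and every $i\in J$, we create an *auxiliary item* $(e,i)$ with level $H-\xi^*_i$. All levels are integers between $1$ and $H-1$.

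A *rule* is a pair $g=(j,X)$ consisting of a main item $j$ and a set $X$ of one or two auxiliary items. Its items are $X\cup\{j\}$. Equation $e=(j,J)$ gives rise to the rules
$$\big(j,\{(e,i)\mid i\in J\}\big)\qquad\text{and}\qquad\big(i,\{(e,i)\}\big)\quad\text{for } i\in J. \tag{5}$$
By the choice of the levels, every rule $(j,X)$ satisfies
$$\lambda_j=\sum_{i\in X}(H-\lambda_i). \tag{6}$$

A main item lies in at most four rules and an auxiliary item in exactly two. A rule therefore shares an item with at most five other rules. By greedy coloring, we partition the rules into six *classes*, some possibly empty, such that rules of the same class have no common item.

**The Graph:** The graph $G$ is built as follows.

* For every item $i$, main or auxiliary, create a path $r_i,\ s_i,\ u_i,\ m_i,\ u_i'$.
* Join all nodes $r_i$ by a path. Let $R$ be its node set and $r$ its first node.
* For every rule $g$, create two adjacent nodes $a_g$ and $b_g$. For every item $i$ of $g$, join $a_g$ to $u_i$ and $b_g$ to $u_i'$.
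* Split $Y$ into $N/k$ *blocks* of size $k$. For every block $K$, create a *hub* $h_K$. Join it to $u_i'$ for all $i\in K$, and to $r_i$ for one $i\in K$.

The nodes $r_i,u_i,u_i'$ form the set $T$ of *terminals*. All other nodes are *Steiner nodes*. The weights are given in the following table, in which $g=(j,X)$.

| node | $r$ | $R\setminus\{r\}$ | $u_i$ | $u_i'$ | $s_i$ | $m_i$ | $a_g,\ b_g$ | $h_K$ |
|---|---|---|---|---|---|---|---|---|
| weight | $H$ | $0$ | $H$ | $\lambda_i$ | $-H$ | $-\lambda_i$ | $-\lvert X\rvert H$ | $-kH$ |

Hubs have degree $k+1$, and all other nodes have degree at most six.

To bound the size, note that $Z_1,\dots,Z_L$ together contain at most $N+2L\le3N$ indices. There are thus at most $5N$ main items, $5.5N$ equations, $8.5N$ auxiliary items and $14N$ rules. The graph has at most $5\cdot13.5N+2\cdot14N+N<100N$ nodes.

### 4.3 Exactness of the Arc Model

We use a packing of directed cuts, the usual form of a dual solution for Steiner arborescences (see, e.g., [15]).

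**Lemma 2.** *For the above instance, $v_{LP}(PCStT)=OPT=H$.*

*Proof.* The solution $\{r\}$ has weight $H$. It remains to derive $\mathbf{py}\le H$ from (1)–(3).

For each $\theta\in\{1,\dots,H\}$, partition $T$ as follows. One part is $R$. Item $i$ contributes the two parts $\{u_i\}$ and $\{u_i'\}$ if $\theta\le\lambda_i$, and the single part $\{u_i,u_i'\}$ otherwise. No edge joins two different parts. The *moat* of a part consists of the part and all its neighbors. Moats are counted with multiplicity over all $\theta$.

Let $\varphi(v)$ be the number of moats containing $v$. Then $\varphi(t)=H$ for $t\in T$, and
$$\varphi(s_i)=2H,\quad\varphi(m_i)=H+\lambda_i,\quad\varphi(a_g)=\varphi(b_g)=(|X|+1)H,\quad\varphi(h_K)=(k+1)H.$$
In particular, $\varphi(v)-H=-p_v$ for every Steiner node $v$.

Every edge has both ends in at least $H$ common moats. This is clear if one end is a terminal. The only other edges are the edges $a_gb_g$. For $g=(j,X)$, such an edge lies in the moat of $\{u_i,u_i'\}$ for every item $i$ of $g$. By (6), the number of these moats is $\sum_{i\in X\cup\{j\}}(H-\lambda_i)=H$.

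It follows that an arc of $G$ with head $v$ enters at most $\varphi(v)-H$ moats, while the artificial arc $(0,v)$ enters $\varphi(v)$ moats.

Now add the constraints (2) for all moats. Use $t=r$ for the part $R$, $t=u_i$ for a part containing $u_i$, and $t=u_i'$ for the part $\{u_i'\}$. Each terminal $t$ is used exactly $p_t$ times. With (1) and (3) we obtain
$$\sum_{t\in T}p_ty_t\le\sum_{v\in V}(\varphi(v)-H)\,z(\delta^-(v))+H\,z(\delta^+(0))=H-\sum_{v\notin T}p_vy_v.\qquad\square$$

Only $O(N)$ distinct constraints of type (2) occur in this proof.

### 4.4 The Fractional Point

Call a set $B$ of Steiner nodes *connecting* if $G[T\cup B]$ is connected. Every Steiner node has a terminal neighbor, so adding Steiner nodes to a connecting set keeps it connecting. The set $B_0$ of all nodes $s_i$ and $m_i$ is connecting. For a rule $g=(j,X)$, consider four *moves* applied to $B_0$:

* Move 0 changes nothing.
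* Move 1 adds $a_g$ and deletes $s_i$ for all $i\in X$.
* Move 2 adds $b_g$ and deletes $s_i$ for all $i\in X$.
* Move 3 adds $a_g$ and $b_g$, deletes $s_i$ for all $i\in X$, and deletes $m_i$ for all $i\in X\cup\{j\}$.

After each move, the nodes $u_i,u_i'$ with $i\in X\cup\{j\}$ are still connected to $R$ through $s_j$. The connecting paths use only $a_g$, $b_g$ and nodes of these items. Consequently, we obtain a connecting set whenever we choose one class and apply an arbitrary move for each of its rules.

There is also a move for every block $K$: add $h_K$ and delete $m_i$ for all $i\in K$. Applying it to $B_0$ for any collection of blocks again gives a connecting set.

Let $\mathbf f_g^0,\dots,\mathbf f_g^3$ be the changes of the incidence vector caused by the four moves of $g$. On the Steiner nodes, define
$$\mathbf q^\circ=\mathbf 1_{B_0}+\frac1{28}\sum_g\big(\mathbf f_g^0+\mathbf f_g^1+\mathbf f_g^2+\mathbf f_g^3\big).$$
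This is the average of the incidence vectors of 28 connecting sets: one for each choice of a class and a move number, and four copies of $B_0$. Hence $0\le\mathbf q^\circ\le1$. Moreover $q^\circ(m_i)\ge6/7$ for every item $i$.

Let $\varepsilon=\kappa/28$, and obtain $\mathbf q$ from $\mathbf q^\circ$ by subtracting $\varepsilon$ at the nodes $m_i$ with $i\in Z_0$. Our point is
$$\bar{\mathbf x}=\mathbf 1_{\{r\}},\qquad \bar y_v=1\ \ (v\in T),\qquad\bar y_v=q_v\ \ (v\notin T).$$

We have $p(T\cup B_0)=H$. Moves 1 and 2 clearly preserve the weight, and move 3 preserves it by (6). Since $p(m_i)=-1$ for $i\in Z_0$, it follows that
$$\mathbf p\bar{\mathbf y}=H+\varepsilon N. \tag{7}$$

The values of $\bar{\mathbf y}$ at $a_g$ and $b_g$ do not record whether these nodes are selected separately, as in moves 1 and 2, or together, as in move 3. A valid inequality must hold in both cases. The next lemma shows that it is therefore slack at $\mathbf q^\circ$ unless its coefficients nearly solve the system of Section 4.1.

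**Lemma 3.** *Let $\mathbf w\ge0$ be a vector on the Steiner nodes, and let $\beta(\mathbf w)$ be the minimum of $w(B)$ over all connecting sets $B$. Put $\xi_i=w(m_i)$ for $i\in I$, and $D=\sum_K\big(\xi(K)-w(h_K)\big)^+$. Then*
$$\mathbf{wq}^\circ-\beta(\mathbf w)\ge\frac{\operatorname{err}(\boldsymbol\xi)+D}{28}.$$

*Proof.* For a rule $g=(j,X)$, let
$$\rho_g=\mathbf w\big(\mathbf f_g^1+\mathbf f_g^2-\mathbf f_g^0-\mathbf f_g^3\big)=w(m_j)-\sum_{i\in X}\big(w(s_i)-w(m_i)\big).$$
Let $\mu_g$ be the mean of the four numbers $\mathbf{wf}_g^0,\dots,\mathbf{wf}_g^3$. The mean over moves 1 and 2 is $\mu_g+\rho_g/4$, and the mean over moves 0 and 3 is $\mu_g-\rho_g/4$. So the cheapest move changes the $\mathbf w$-cost by at most $\mu_g-|\rho_g|/4$. Choosing cheapest moves within a class $\mathscr C$ gives
$$\beta(\mathbf w)\le w(B_0)+\sum_{g\in\mathscr C}\big(\mu_g-|\rho_g|/4\big).$$
Applying all profitable block moves gives a seventh inequality, $\beta(\mathbf w)\le w(B_0)-D$. The average of the seven inequalities is
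$$\beta(\mathbf w)\le\mathbf{wq}^\circ-\frac1{28}\sum_g|\rho_g|-\frac D7.$$

Finally, consider an equation $e=(j,J)$, and denote its rules in (5) by $g$ and $g_i$, $i\in J$. The terms of the auxiliary items cancel, so that
$$\rho_g-\sum_{i\in J}\rho_{g_i}=\xi_j-\xi(J).$$
No rule belongs to two equations. Hence $\operatorname{err}(\boldsymbol\xi)\le\sum_g|\rho_g|$, which completes the proof. □

### 4.5 Coefficients of Violated Inequalities

**Proposition 2** *Every valid inequality violated by $(\bar{\mathbf x},\bar{\mathbf y})$ has more than $N/2$ nodes in its support and has spread greater than $2^{L-2}k$.*

*Proof.* Let $\boldsymbol\alpha\mathbf x+\boldsymbol\gamma\mathbf y\ge\gamma_0$ be such an inequality, and put $b=\gamma_0-\alpha_r-\gamma(T)$. For every connecting set $B$, the set $T\cup B$ with root $r$ is a solution, so $\gamma(B)\ge b$. The violation means that $\sum_{v\notin T}\gamma_vq_v<b$.

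We first remove negative coefficients. For Steiner nodes $v$ let $w_v=\gamma_v^+$, and let $M$ be the set of Steiner nodes with $\gamma_v<0$. If $B$ attains $\beta(\mathbf w)$, then $B\cup M$ is connecting. Since $\mathbf q\le1$,
$$\beta(\mathbf w)+\gamma(M)=\gamma(B\cup M)\ge b>\sum_{v\notin T}\gamma_vq_v\ge\mathbf{wq}+\gamma(M).$$
Define $\boldsymbol\xi$ and $D$ as in Lemma 3. We have shown that $\beta(\mathbf w)>\mathbf{wq}=\mathbf{wq}^\circ-\varepsilon\,\xi(Z_0)$. Lemma 3 now yields
$$\operatorname{err}(\boldsymbol\xi)+D<\kappa\,\xi(Z_0). \tag{8}$$

By Lemma 1(2), more than $N/2$ of the coefficients $\gamma(m_i)$ with $i\in Z_0$ are positive. This proves the claim on the support. These positive coefficients sum to $\xi(Z_0)$, so one of them is smaller than $2\xi(Z_0)/N$.

By Lemma 1(1), inequality (8) and $\kappa\le1/2$,
$$\sum_Kw(h_K)\ge\xi(Y)-D\ge2^L\big(\xi(Z_0)-\operatorname{err}(\boldsymbol\xi)-D\big)>2^{L-1}\xi(Z_0).$$
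There are $N/k$ hubs, so one of them has a coefficient greater than $2^{L-1}k\,\xi(Z_0)/N$. The ratio of the two coefficients exceeds $2^{L-2}k$. □

*Proof of Theorem 2.* Let $N$ be the largest power of two with $100N\le n$. Then $N\ge4$ and $N>n/200$. Let $k$ be the largest power of two not exceeding $\min\{d-1,N\}$. Then $k\ge4$. Also $k\ge d/200$, because either $k>(d-1)/2$ or $k=N$.

Let $L$ be the least nonnegative integer with $2^Lk\ge4\Delta$. Since $\Delta\le2^N$ and $k\ge4$, we have $L\le N$. By minimality, $2^L\le\max\{1,8\Delta/k\}$.

The resulting graph has at most $n$ nodes and maximum degree at most $\max\{6,k+1\}\le d$. Lemma 2 gives statement 1, and Proposition 2 gives statement 3. By (7),
$$\frac{\mathbf p\bar{\mathbf y}}{OPT}-1=\frac{\varepsilon N}{2^{L+1}}\ge\frac{\varepsilon n}{400}\min\Big\{1,\frac{d}{1600\,\Delta}\Big\}.$$
This is statement 2 with $c=\varepsilon/640000$. □

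Theorems 1 and 2 together prove the formula for $\Gamma(n,d,\Delta)$ stated in the introduction. We record three consequences.

**Corollary 1** *On undirected graphs with at most $n$ nodes, the following hold.*

1. *The model $(CUT)$, strengthened by all indegree and generalized connectivity inequalities, can have an LP value of $\Omega(n)\cdot v_{LP}(PCStT)$, even if all degrees are at most six.*
2. *The LP value of $(NODE_\Delta)$ is within a constant factor of $v_{LP}(PCStT)$ on all instances if and only if $\Delta=\Omega(n^2)$. For a fixed degree bound $d\ge6$, the condition is $\Delta=\Omega(n)$.*
3. *A system of valid node inequalities whose LP value never exceeds $v_{LP}(PCStT)$ must, on some graphs with degrees at most six, contain inequalities of spread $2^{\Omega(n)}$.*

*Proof.* For statement 1, apply Theorem 2 with $d=\Delta=6$. In statement 2, necessity follows from Theorem 2 with $d=n$ or with the given $d$. Sufficiency follows from Theorem 1 and $OPT\le v_{LP}(PCStT)$. For statement 3, take $d=6$ and $\Delta=\lfloor2^{n/200}\rfloor$. □

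**Observation 1** *Theorem 2 also holds for the rooted MWCS. Moreover, the point $(\bar{\mathbf x},\bar{\mathbf y})$ satisfies the out-degree inequalities of [1] and, if $r$ is numbered first, the symmetry-breaking inequalities of [1].*

Indeed, all solutions used in the proof are rooted at $r$. The out-degree inequalities require the neighbors of a node $v$ with $p_v\le0$ to have total value at least $y_v$, and every such node has a terminal neighbor. The symmetry-breaking inequalities $x_j+y_i\le1$ for $i<j$ hold because $\bar{\mathbf x}$ vanishes outside the first node.

## 5 Conclusion

We have determined, up to constant factors, the smallest worst-case gap that valid node inequalities of a given spread can achieve for the MWCS. The result covers all degree bounds from six upwards and all spreads up to $2^{n/200}$. The linear gap found in [1] for an earlier node model is shared by $(CUT)$, and by every strengthening of it with valid inequalities of spread $O(n)$ on general graphs. This happens on instances where a linear number of arc constraints with coefficients in $\{0,\pm1\}$ prove optimality.

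These are worst-case statements about LP bounds before branching and preprocessing, and the constant in Theorem 2 is small. They do not conflict with the good practical performance of node models reported in [1, 7]. Our construction relies on expanders, and we leave open the corresponding trade-off for planar graphs.
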